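\documentclass[letterpaper,conference]{ieeeconf}
\usepackage{amsmath,amssymb,theorem}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\Cd}{\operatorname{Cd}}
\newcommand{\Hone}{\mathcal{H}_{1}}
\newcommand{\Hexp}{\mathcal{H}_{\textup{expected}}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Znn}{\mathbb{Z}_{\ge 0}}
\newcommand{\lelex}{\le_{\textup{lex}}}
\newcommand{\ltlex}{<_{\textup{lex}}}
\newcommand{\algrule}{\par\smallskip\hrule\smallskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark}}
\newenvironment{pf}[1]{\par\smallskip\noindent\textit{Proof of #1:}\ }
  {\hfill$\blacksquare$\par\smallskip}

\title{\bf A Short Convergence Proof for Pairwise-Optimal\\
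Gossip Coverage on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained convergence proof for the gossip
algorithm of Durham, Carli, and Bullo, in which pairs of robots redivide
their territories in a finite connected graph with positive edge and
vertex weights. Earlier proofs go through convergence theorems for
set-valued maps. Ours rests on one chain of inequalities, whose two ends
are the costs that the robots compare. It shows that, if every pair of
robots is selected infinitely often, then any connected partition becomes
pairwise-optimal after finitely many steps and never changes again. This
covers uniformly persistent gossip and, almost surely, randomly persistent
gossip. As in the journal version of the algorithm, the vertex weights
enter every cost. Finally, we show that under the original tie-breaking
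rules the conclusion also holds when the robots skip the comparison.
\end{abstract}

\section{Introduction}

A team of robots that serves requests across a building or a road network
can share the work by giving each robot a territory. {\em Coverage
control} seeks territories, and waiting positions inside them, that keep
the expected travel distance small. In a {\em gossip} algorithm the team
pursues this goal through exchanges involving two robots at a time.

This paper concerns the gossip algorithm of Durham, Carli, and
Bullo~\cite{DCB10}, in which two neighbors pool their territories and
divide the union optimally. The main theorem of~\cite{DCB10} says that,
under deterministic or random persistent communication, the team reaches
in finite time a partition that no two neighbors can improve. Our purpose
is to prove this theorem by elementary means.

Lloyd's method~\cite{Lloyd82} was adapted to robotic networks
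in~\cite{CMKB04} and to gossip communication in~\cite{BCF12}. The latter
work treats continuous environments, and for that purpose extends the
Krasovskii--LaSalle invariance principle to switched maps on metric
spaces. The proof in~\cite{DCB10} invokes these extensions. The journal
version~\cite{DCFB12} adds a motion protocol, which we do not consider,
and again bases convergence on a general lemma about set-valued maps. A
lemma of this type also underlies the base-station algorithms
of~\cite{PFDCB16} and~\cite{WMS26}.

The ideas we use are classical. That strict improvement on a finite set
must stop is the finite improvement property of potential
games~\cite{MS96}; it is applied to a different coverage algorithm
in~\cite{SAS20}. Letting a fair schedule certify a common fixed point is
standard for chaotic iterations~\cite{Apt99}. That Voronoi cells in a
graph contain shortest paths to their generators is also well
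known~\cite{Erwig00}, and is how \cite{DCB10} and~\cite{DCFB12} show that
territories stay connected. The optimality of the resulting split is
stated in~\cite[Remark~3.4]{DCFB12}.

This paper makes three contributions, all for finite connected graphs with
positive edge and vertex weights. First, we prove the theorem
of~\cite{DCB10} from the definitions, quoting no earlier result. (As
in~\cite{DCFB12}, we include the vertex weights in two formulas where
\cite{DCB10} omits them; Remark~\ref{rem:weights} shows that this is
necessary.) Second, the proof needs only that each pair of robots be
selected infinitely often, so one argument settles both the deterministic
and the random case. Third, \cite{DCB10} writes its update in two ways,
with and without an acceptance test. We show that, under the same
assumption and with the tie-breaking rules of~\cite{DCB10}, the form
without the test converges as well.

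Section~\ref{sec:problem} sets up the problem and
Section~\ref{sec:review} reviews the earlier analysis.
Section~\ref{sec:algorithm} states the algorithm and the theorem, which is
proved in Section~\ref{sec:proofs}. Section~\ref{sec:notest} treats the
update without the test, and Section~\ref{sec:conclusions} concludes.

We write $\Znn$ for the non-negative integers, $|A|$ for the cardinality
of a set $A$, and $\lelex$, $\ltlex$ for the lexicographic order on
tuples.

\section{Problem formulation}
\label{sec:problem}

We adopt the model of~\cite{DCB10}. The environment is a finite connected
undirected graph $G=(Q,E,w)$ with positive edge weights $w$. The vertex
set $Q$ is totally ordered, and each vertex $k$ has a weight $\phi(k)>0$.
There are $N$ robots, with $2\le N\le |Q|$.

A nonempty set $A\subseteq Q$ is \emph{connected} if it induces a
connected subgraph. In that case $d_A$ denotes the shortest-path distance
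in this subgraph. If $A\subseteq B$ are both connected, then $d_B\le d_A$
on $A\times A$.

\begin{definition}[Connected partitions]
The finite set $\Part$ consists of the tuples $p=(p_1,\dots,p_N)$ of
disjoint connected sets with union $Q$. Two distinct regions $p_i,p_j$ are
\emph{adjacent} if an edge joins them, so that $p_i\cup p_j$ is connected.
\end{definition}

The cost of serving a connected set $A$ from $h\in A$ is
\[
  \Hone(h;A)=\sum_{k\in A} d_A(h,k)\,\phi(k).
\]
The \emph{centroid} $\Cd(A)$ is the smallest vertex of $A$ that minimizes
$\Hone(\,\cdot\,;A)$. The costs of a region and of a partition are
\[
  C(A)=\Hone(\Cd(A);A),\qquad \Hexp(p)=\sum_{i=1}^N C(p_i).
\]
Finally, the cost of serving a connected set $u$ from two vertices
$x,y\in u$ is
\[
  \D_u(x,y)=\sum_{k\in u}\min\{d_u(x,k),d_u(y,k)\}\,\phi(k).
\]

\begin{definition}[Pairwise-optimal partition]
\label{def:optimal}
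A partition $p\in\Part$ is \emph{pairwise-optimal} if any two adjacent
regions $p_i,p_j$, with union $u$, satisfy
\[
  C(p_i)+C(p_j)=\min_{x,y\in u}\D_u(x,y).
\]
\end{definition}

\section{LaSalle-type analysis of gossip coverage}
\label{sec:review}

In this Section we recall the communication assumptions of~\cite{DCB10}
and outline the proof given there. Let $X$ be the set of ordered pairs of
distinct robots. A \emph{schedule} is a map $\sigma:\Znn\to X$.

\begin{definition}[Persistency and fairness]
\label{def:persistency}
\mbox{}
\begin{enumerate}
\item A schedule is \emph{uniformly persistent} if, for some $\Delta$,
  each $x\in X$ is selected along an infinite increasing sequence of times
  with gaps at most $\Delta$.
\item A random schedule is \emph{randomly persistent} if, for some
  $\rho\in(0,1)$ and all $x\in X$ and $t\in\Znn$,
  \[
    \Prob\big[\sigma(t+1)=x \mid \sigma(1),\dots,\sigma(t)\big]\ge\rho .
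  \]
\item A schedule is \emph{fair} if each $x\in X$ is selected infinitely
  often.
\end{enumerate}
\end{definition}

The proof in~\cite{DCB10} begins by showing that exchanges keep regions
connected and lower $\Hexp$. It then puts a metric on $\Part$ and checks
compactness, invariance, and continuity. Two invariance principles
from~\cite{BCF12}, one for each kind of persistency, give convergence to
the set of common fixed points of the updates. Finiteness upgrades this to
convergence in finite time. The common fixed points are identified with
the pairwise-optimal partitions by an appeal to the definition of the
updates.

We retain the two initial observations and discard the metric and both
invariance principles. The identification of the limit, which requires
comparing distances in a region with distances in a union of regions, will
come from the same shortest-path argument that gives connectedness.

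\section{Pairwise-optimal gossip coverage algorithm}
\label{sec:algorithm}

For $i<j$, the update $T_{ij}=T_{ji}$ of~\cite{DCB10} acts on $p\in\Part$
as follows.

\algrule
\centerline{\textbf{Gossip Optimal Graph Coverage Algorithm}}
\algrule
\noindent If $p_i$ and $p_j$ are not adjacent, nothing changes. Otherwise,
with $u=p_i\cup p_j$, robots $i$ and $j$ take three steps.
\begin{enumerate}
\item[1:] Among the pairs $a<b$ in $u$, choose the lexicographically first
  one that minimizes $\D_u(a,b)$.
\item[2:] Form the sets
  \[
    W_a=\{x\in u \mid d_u(x,a)\le d_u(x,b)\},\quad W_b=u\setminus W_a .
  \]
\item[3:] Replace $(p_i,p_j)$ by $(W_a,W_b)$ if they pass the test
  \begin{equation}\label{eq:test}
    C(W_a)+C(W_b)<C(p_i)+C(p_j).
  \end{equation}
\end{enumerate}
All other regions are left as they are.
\algrule

Since $\D_u$ is symmetric and $\D_u(x,x)\ge\D_u(x,y)$, the chosen pair
$(a,b)$ minimizes $\D_u$ over all of $u\times u$.

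\begin{remark}[Vertex weights]\label{rem:weights}
In~\cite{DCB10} the factor $\phi(k)$ appears in $\Hone$ but not in the
two-center sums of step~1 and Definition~\ref{def:optimal}. For
$\phi\equiv1$ our formulas are the ones printed there. For general $\phi$
the factor, which is present in~\cite{DCFB12}, is needed in both places.
Take the path $1,2,3$ with unit edges, $\phi=(2,3,3)$, and $N=2$. Up to
labels the connected partitions are $(\{1\},\{2,3\})$ and
$(\{1,2\},\{3\})$, with costs $3$ and $2$. Every pair of distinct vertices
has unweighted two-center cost $1$. Thus no partition meets the unweighted
definition, and an unweighted step~1 never leaves the partition
$(\{1\},\{2,3\})$.
\end{remark}

All that we need to know about one exchange is in the next Proposition. In
particular, it shows that $T_{ij}$ maps $\Part$ into $\Part$.

\begin{proposition}[One exchange]\label{prop:exchange}
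Let $p_i,p_j$ be adjacent regions of $p\in\Part$, with centroids
$c_i,c_j$, and let $u,a,b,W_a,W_b$ be as in the algorithm. Then $W_a$ and
$W_b$ are connected, they contain $a$ and $b$ respectively, and
\begin{equation}\label{eq:chain}
\begin{aligned}
  C(W_a)+C(W_b) &\le \Hone(a;W_a)+\Hone(b;W_b)\\
                &= \D_u(a,b)\\
                &\le \D_u(c_i,c_j)\\
                &\le C(p_i)+C(p_j).
\end{aligned}
\end{equation}
\end{proposition}

We can now state the theorem. Items (i) and (ii) are the main result
of~\cite{DCB10}.

\begin{theorem}[Convergence under fair gossip]\label{th:main}
In the setting of Section~\ref{sec:problem}, let $p(0)\in\Part$ and
\[
  p(t+1)=T_{\sigma(t)}(p(t)),\qquad t\in\Znn .
\]
If $\sigma$ is fair, then there is a time $\tau$ such that $p(\tau)$ is
pairwise-optimal and $p(t)=p(\tau)$ for all $t\ge\tau$. In particular,
this conclusion holds
\begin{enumerate}
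\item whenever $\sigma$ is uniformly persistent; and
\item almost surely whenever $\sigma$ is randomly persistent.
\end{enumerate}
\end{theorem}

\section{Convergence proofs}
\label{sec:proofs}

This Section contains the whole argument, beginning with the Proposition.

\begin{pf}{Proposition~\ref{prop:exchange}}
Let $f(x)=d_u(x,a)-d_u(x,b)$, so that $W_a=\{f\le0\}$ contains $a$ and
$W_b=\{f>0\}$ contains $b$. If $y$ lies on a shortest path in $u$ from $x$
to $a$, then
\begin{align*}
  d_u(y,a)&=d_u(x,a)-d_u(x,y),\\
  d_u(y,b)&\ge d_u(x,b)-d_u(x,y),
\end{align*}
and so $f(y)\le f(x)$. Symmetrically, $f(y)\ge f(x)$ if $y$ lies on a
shortest path from $x$ to $b$. Hence shortest paths from $W_a$ to $a$ stay
in $W_a$, and shortest paths from $W_b$ to $b$ stay in $W_b$. Both sets
are therefore connected, and the distance from a vertex $k\in u$ to $a$ or
$b$ within its own set is $\min\{d_u(a,k),d_u(b,k)\}$.

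Multiplying by $\phi(k)$ and summing gives the equality
in~\eqref{eq:chain}. The first two inequalities hold by the minimality of
$C$ and of $\D_u(a,b)$. The last holds term by term, because
$d_u(c_i,k)\le d_{p_i}(c_i,k)$ for $k\in p_i$, and likewise for $j$.
\end{pf}

\begin{pf}{Theorem~\ref{th:main}}
Let $\sigma$ be fair. As $\Part$ is finite, there is a time $\tau$ at
which $\Hexp(p(t))$ is smallest. Passing the test~\eqref{eq:test} strictly
lowers $\Hexp$. So, by induction, no test is passed at any time
$t\ge\tau$, and $p(t)=p(\tau)$ at all these times.

Take two adjacent regions of $p(\tau)$. Their robots are selected at some
time $t\ge\tau$, and the test fails. The two ends of~\eqref{eq:chain} are
then equal, so
\[
  C(p_i(\tau))+C(p_j(\tau))=\D_u(a,b)=\min_{x,y\in u}\D_u(x,y).
\]
Thus $p(\tau)$ is pairwise-optimal.

A uniformly persistent schedule is fair by definition, which gives (i).
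For (ii), fix $x\in X$ and $s\in\Znn$. Conditioning one step at a time,
\[
  \Prob\big[\sigma(t)\ne x \text{ for } s<t\le s+n\big]\le(1-\rho)^n .
\]
Letting $n\to\infty$ shows that $x$ is almost surely selected after time
$s$. There are countably many pairs $(x,s)$, so $\sigma$ is almost surely
fair.
\end{pf}

\begin{remark}
The order on $Q$ played no role. Theorem~\ref{th:main} therefore remains
true if step~1 returns any minimizing pair of distinct vertices, even one
that varies with time.
\end{remark}

\section{Exchanges without the acceptance test}
\label{sec:notest}

The algorithm of~\cite{DCB10} includes the test~\eqref{eq:test}, and the
proof given there relies on it. The formula for $T_{ij}$ displayed after
that algorithm, however, leaves the test out. In this Section, which is
not needed for Theorem~\ref{th:main}, we cover that reading too.

For $i<j$, let $\widehat T_{ij}=\widehat T_{ji}$ be the update that
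replaces adjacent regions $(p_i,p_j)$ by $(W_a,W_b)$ unconditionally, and
fixes $p$ if the regions are not adjacent. This update can change a
partition without lowering its cost. On the path $1,2,3$ with all weights
equal to one, it sends $(\{1,2\},\{3\})$ to $(\{1\},\{2,3\})$. To handle
such moves we supplement the cost with secondary Lyapunov functions, a
device also used in~\cite{PFDCB16} and~\cite{WMS26}.

\begin{theorem}[Convergence without the test]\label{th:notest}
With ties broken as in steps~1 and~2, and with $W_a$ given to the robot of
lower index, Theorem~\ref{th:main} holds with $\widehat T$ in place of
$T$.
\end{theorem}

\begin{pf}{Theorem~\ref{th:notest}}
For $p\in\Part$ define the tuple
\[
  V(p)=\big(\Hexp(p),\,(\Cd(p_l))_{l=1}^N,\,(-|p_l|)_{l=1}^N\big).
\]
Let $i<j$ and $q=\widehat T_{ij}(p)\ne p$. We claim that
$V(q)\ltlex V(p)$. By~\eqref{eq:chain} we have $\Hexp(q)\le\Hexp(p)$, so
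we may assume that all three inequalities in~\eqref{eq:chain} are
equalities.

The first then says that $a$ and $b$ minimize $\Hone$ on $q_i=W_a$ and
$q_j=W_b$, so $\Cd(q_i)\le a$ and $\Cd(q_j)\le b$. The second says that
the distinct vertices $c_i,c_j$ minimize $\D_u$. Sorting a pair cannot
increase it lexicographically, so step~1 gives
\[
  (\Cd(q_i),\Cd(q_j))\lelex(a,b)\lelex(c_i,c_j).
\]
If the outer pairs differ, the claim follows.

Otherwise the centroids are unchanged and $(a,b)=(c_i,c_j)$. As $\phi>0$,
the third inequality is tight term by term. Every $k\in p_i$ thus
satisfies
\[
  d_u(a,k)\le d_{p_i}(a,k)=\min\{d_u(a,k),d_u(b,k)\},
\]
and so lies in $W_a$. Hence $p_i\subseteq q_i$, and the inclusion is
strict because $q\ne p$. The first entry of $V$ that changes is then
$-|p_i|$, and it decreases. This proves the claim.

Now let $\sigma$ be fair and choose $\tau$ minimizing $V(p(t))$. By the
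claim, the partition is constant from time $\tau$ on. Any two adjacent
regions of $p(\tau)$ are selected at a later time, so they coincide with
their sets $W_a,W_b$. The ends of~\eqref{eq:chain} are again equal, and
$p(\tau)$ is pairwise-optimal. Items (i) and (ii) follow from fairness as
before.
\end{pf}

\section{Conclusions}
\label{sec:conclusions}

We have proved the finite-time convergence of pairwise-optimal gossip
coverage on finite graphs without an invariance principle. The
chain~\eqref{eq:chain} places the optimal two-center cost between the two
quantities that the robots compare, so a rejected exchange certifies that
the pair is already optimal. Finiteness forces all exchanges to be
rejected from some time on, and a fair schedule then collects a
certificate from every pair of neighbors.

\end{document}
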